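\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.8cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{The Min-Rule with Partial Information Sharing:\\ Failure, Repair and Exact Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study min-rule learning on a network whose agents transmit their belief on a single random hypothesis in each round. Rao and Vyavahare proposed such a rule and stated that it learns the truth almost surely, at a rate no smaller than the largest KL-divergence in the network. We show that this statement is false: on a suitable strongly connected network, a belief on the truth decays exponentially with positive probability. We then prove that this is the only way their rule, or its memory-efficient variant, can fail. In every other case the rate equals the largest KL-divergence, and the log-beliefs are determined up to $O(\log t)$. Finally, we show that a rule with the same messages and no per-neighbor memory has these exact asymptotics almost surely. For this rule we also give a finite-time bound and characterize the sharing schedules under which it learns.
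\end{abstract}

\section{Introduction}

In distributed hypothesis testing, agents with partially informative signals exchange beliefs in order to identify a true hypothesis. With complete belief vectors as messages, log-linear averaging rejects a false hypothesis at a weighted average of the agents' KL-divergences \cite{Lalitha18}. The min-rule of \cite{Mitra21a} raises this to at least their maximum, and \cite{Oukaci26} recently obtained the same bound for instances of harmonic averaging.

Several works shorten the messages. The authors of \cite{Mitra21b} keep the min-rule bound under event-triggered communication, where an agent may send several entries at once and stores a vector for each neighbor. For log-linear rules, sharing one fixed hypothesis can cause mislearning \cite{Bordignon23}, while the rule of \cite{Kayaalp24} shares one random hypothesis and keeps the weighted-average rate. The best rate we know to have been stated for one random hypothesis per round is the lower bound of Rao and Vyavahare \cite[Theorem~1]{Rao24}, namely the maximum KL-divergence.

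In this work we disprove that theorem (Theorem~\ref{th:fail}) and replace it by two results. Theorem~\ref{th:dich} is a dichotomy for both rules of \cite{Rao24}, with the exact rate in the learning case. Theorem~\ref{th:fix} proves a stronger form of the intended conclusion for a modified rule, using less memory and a weaker assumption on what is shared.

\section{System model}

We use the model of \cite{Rao24}. There are $N$ agents on a strongly connected directed graph $G=(V,E)$. Agent $i$ \emph{listens to} the agents in its neighbor set $N_i$. The set $\mathcal H$ contains $M$ hypotheses, of which $h^*$ is true. At each time $t\ge1$, agent $i$ observes $o_{i,t}\sim f_i(\cdot|h^*)$ in a finite set. Observations are independent across agents and times, and all likelihoods $f_i(o|h)$ are positive.

Agent $i$ holds a local belief $\alpha_{i,t}$ and a public belief $\beta_{i,t}$, both uniform at $t=0$. \emph{True learning} means that $\beta_{i,t}(h^*)\to1$ for all $i$. Let $K_i(h,h')$ be the KL-divergence of $f_i(\cdot|h)$ from $f_i(\cdot|h')$, and put
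\[
K(h)=\max_{j\in V}K_j(h^*,h),\qquad
\Lambda_{j,t}(h)=\sum_{s=1}^t\log\frac{f_j(o_{j,s}|h^*)}{f_j(o_{j,s}|h)} .
\]

\subsection{Learning with full information sharing}

The local belief is the Bayesian posterior, so
\begin{equation}\label{eq:local}
\alpha_{i,t}(h)=\alpha_{i,t}(h^*)\,e^{-\Lambda_{i,t}(h)} .
\end{equation}
In the min-rule of \cite{Mitra21a}, $\beta_{i,t}$ is the normalized entrywise minimum of $\alpha_{i,t}$, $\beta_{i,t-1}$ and the vectors $\beta_{j,t-1}$, $j\in N_i$. This rule rejects each false $h$ at rate at least $K(h)$ under the following condition.

\begin{assumption}\label{as:id}
For all $h\ne h'$, some agent $i$ has $K_i(h,h')>0$.
\end{assumption}

We will need some standard facts about local beliefs. Let $\nu=\inf_{j,t}\alpha_{j,t}(h^*)$.

\begin{lemma}\label{lm:local}
For $\delta>0$ we have $\mathsf P(\nu<\delta/(MN))\le\delta$. Almost surely $\nu>0$, $\Lambda_{j,t}(h)/t\to K_j(h^*,h)$, and $\max_{s\le t}\Lambda_{j,s}(h)=\Lambda_{j,t}(h)+O(\log t)$.
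\end{lemma}
\begin{proof}
The process $1/\alpha_{j,t}(h^*)=\sum_h e^{-\Lambda_{j,t}(h)}$ is a nonnegative martingale of mean $M$. Ville's maximal inequality and a union bound give the claims on $\nu$. The limit is the strong law. Markov's inequality gives $\mathsf P(\Lambda_{j,s}(h)-\Lambda_{j,t}(h)>3\log t)\le t^{-3}$ for $s\le t$, and the Borel--Cantelli lemma gives the last claim.
\end{proof}

\section{Learning with partial information sharing}

At time $t$, agent $j$ now chooses a \emph{topic} $\tau^j_t\in\mathcal H$ and sends only $\beta_{j,t-1}(\tau_t^j)$. In \cite{Rao24}, a listener $i$ inserts this number into a vector $v$ and renormalizes:
\begin{equation}\label{eq:est}
\hat\beta^{(i)}_{j,t}(h)=
\begin{cases}\beta_{j,t-1}(h)/D,&h=\tau_t^j,\\ v(h)/D,&h\ne\tau_t^j,\end{cases}
\qquad D=1-v(\tau^j_t)+\beta_{j,t-1}(\tau^j_t).
\end{equation}
For \emph{stored estimates}, $v=\hat\beta^{(i)}_{j,t-1}$. For \emph{own-belief estimates}, $v=\beta_{i,t-1}$. Estimates are initially uniform. The public belief is
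\begin{equation}\label{eq:min}
\beta_{i,t}(h)=\frac1{Z_{i,t}}\min\Big(\big(\hat\beta^{(i)}_{j,t}(h)\big)_{j\in N_i},\ \beta_{i,t-1}(h),\ \alpha_{i,t}(h)\Big),
\end{equation}
where $Z_{i,t}$ is the normalizer. We always have $D\le2$ and $Z_{i,t}\le1$.

Theorem~1 of \cite{Rao24} concerns stored estimates and a common topic $\tau_t$ that is i.i.d.\ and uniform. It asserts true learning and $\liminf_t-\frac1t\log\beta_{i,t}(h)\ge K(h)$ almost surely. Its proof relies on \cite[Lemma~2]{Rao24}, which propagates a fixed lower bound on the beliefs on $h^*$ by induction. That bound does not pass to the estimates, because $D$ can exceed $1$. Our first result shows that the gap cannot be closed.

\begin{theorem}\label{th:fail}
There are a strongly connected network, an observation model satisfying Assumption~\ref{as:id}, an agent $H$ and a constant $\lambda>0$ with the following property. Under \eqref{eq:local}--\eqref{eq:min} with stored estimates and common i.i.d.\ uniform topics,
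\[
\mathsf P\Big(\liminf_{t\to\infty}-\tfrac1t\log\beta_{H,t}(h^*)\ge\lambda\Big)>0 .
\]
\end{theorem}

On this event $H$ does not learn, and the rate bound fails for some false hypothesis. The second result says what is true of these rules. Its assumption covers both common and independent topics.

\begin{assumption}\label{as:topic}
There is $\pi>0$ such that, for all $t$ and $h$, all agents choose $h$ at time $t$ with conditional probability at least $\pi$ given the past.
\end{assumption}

\begin{theorem}\label{th:dich}
Let Assumptions~\ref{as:id} and~\ref{as:topic} hold, and put $c=\min_{h\ne h^*}K(h)/(4MN+4)$. Under \eqref{eq:local}--\eqref{eq:min}, with either kind of estimate, almost surely exactly one of the following occurs.
\begin{enumerate}
\item[(a)] For every agent $i$ and every $h\ne h^*$,
\begin{equation}\label{eq:exact}
-\log\beta_{i,t}(h)=\max_{j\in V}\Lambda_{j,t}(h)+O(\log t).
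\end{equation}
In particular, true learning happens and $-\frac1t\log\beta_{i,t}(h)\to K(h)$.
\item[(b)] $\limsup_t-\frac1t\log\min_i\beta_{i,t}(h^*)\ge c$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{th:fail}}

Take $\mathcal H=\{0,\dots,M-1\}$ and $h^*=0$. We call $1$ and $2$ \emph{letters}, and $3,\dots,M-1$ \emph{idle}. All listeners of $j$ hold the same estimate of $j$. We denote it by $b_{j,t}$ and its divisor by $D_{j,t}$. The \emph{vectors of $j$} are $\beta_{j,t}$ and $b_{j,t}$.

The idea is as follows. A small belief on $0$ advances one edge whenever the topic is $0$. Each agent it passes multiplies it by $1/Z=3/2$, and while it waits in an estimate it is divided by the successive values of $D$. If the beliefs on the letters oscillate in step with the coming topics, the divisions win on average. No agent knows the coming topics, but among many parallel lines, private noise is likely to make one line oscillate correctly. The minimum in \eqref{eq:min} then selects that line.

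We first analyze one idealized line, and then build a network that realizes it. Fix $\varepsilon=10^{-4}$ and $R=30$.

\paragraph{An ideal line.}
Agents $r=1,\dots,\ell$ hold probability vectors $\beta_r,b_r$ on $\{1,2\}$, and $b_0$ is an external input. When the topic is a letter $x$, the entry $b_r(x)$ is replaced by $\beta_{r,t-1}(x)$ and the vector is divided by its sum $D_{r,t}$. At other topics $b_r$ is unchanged and $D_{r,t}=1$. Then
\[
\beta_{r,t}=\min(\beta_{r,t-1},\,b_{r-1,t},\,c_{r,t})/Z_{r,t},
\]
where $c_{r,t}\in(0,\frac13]^2$ is a \emph{cap}. At a letter $x$ the new estimate $b'$ satisfies
\begin{equation}\label{eq:between}
b'(x)-\beta(x)=b'(x)\,\big(b(x)-\beta(x)\big),
\end{equation}
so $b'$ lies between $b$ and $\beta$.

A schedule of caps is \emph{admissible} if the caps start at $(\frac13,\frac13)$, change only at letters, and $c_r(x)$ decreases only at the letter $x$. Let $p$ be a probability vector with smaller entry $\frac12$, $\frac13$ or $\varepsilon$. We say that the cap $\varepsilon p/2$ \emph{holds} the agent at $p$, and that the cap $p/(3\max p)$ \emph{steers} it to $p$. Only entries of these finitely many caps will be used.

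Let $z_0<\dots<z_{\ell+1}$ be consecutive times with topic $0$. The letters in $(z_r,z_{r+1})$ form the $r$th \emph{word}, and a \emph{run} is a maximal string of equal letters in it. The word is \emph{active} if it is nonempty and any two non-idle times in $[z_r-R,z_{r+1}]$ are more than $R$ apart. Put
\[
U_r=\prod_{t=z_r}^{z_{r+1}-1}D_{r,t},\qquad
u_r=\begin{cases}1&\text{if word $r$ is not active,}\\ 3/2&\text{if it is active with one or two runs,}\\ 7/2&\text{if it is active with at least three runs.}\end{cases}
\]

\begin{lemma}\label{lm:ideal}
Fix $C$, let $\ell$ be large, and put $g=\ell^{1/10}$. Start the ideal line at a time $t_0\le z_0-\ell$. Suppose that, up to time $z_{\ell+1}$, every $g$ consecutive topics include both letters. Suppose also that all initial entries, and the entries of $b_0$ throughout, are at least $e^{-Cg}$. Then some admissible schedule, depending only on the topics, gives
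\[
Z_{r,z_r-1}=\tfrac23\quad\text{and}\quad U_r\ge(1-3\varepsilon)u_r\qquad\text{for }\sqrt\ell<r\le\ell .
\]
\end{lemma}
\begin{proof}
If $r>\sqrt\ell$ and word $r$ is active, let $p_r$ give mass $\varepsilon$ to its first letter. Otherwise let $p_r=(\frac12,\frac12)$.

\emph{Preparation.} During the first $g$ steps, lower the caps so that each agent $r$ is held at $p_r$. All entries remain at least $m_0=\min(e^{-Cg},\varepsilon^2/2)$. A held agent has $Z\le\varepsilon/2$. So if the entries of $\beta_r$ and $b_{r-1}$ are at least $m$, those of the next $\beta_r$ are at least $\min(4m,\varepsilon)$. Once both letters have been sent, those of $b_r$ are at least $\min(2m,\varepsilon/2)$, by \eqref{eq:between}.

Hence, after $n$ further periods of $g+1$ steps, all vectors of index at least $n$ have entries at least $\min(2^nm_0,\varepsilon/2)$. This bound equals $\varepsilon/2$ for some $n=O(g)$, and then $\beta_r=p_r$ for $r>n$. By \eqref{eq:between}, each further letter multiplies the distance from $b_r$ to $p_r$ by at most $1-\varepsilon/2$. So after $O(g^2)=o(\ell)$ steps, $b_r$ is within $\varepsilon$ of $p_r$ for all $r\ge\lfloor\sqrt\ell\rfloor$. The agents $r\le\sqrt\ell$ stay held forever.

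\emph{Induction on $r$.} Let $s_r$ be the time of the last letter before $z_r$. Call a vector \emph{balanced} if both entries are at least $\frac13$. We claim that, after the preparation, $b_r$ has entries at least $\varepsilon/2$ and is balanced from time $s_{r+1}$ on. This holds for $r=\lfloor\sqrt\ell\rfloor$. Assume it for $r-1$.

Hold agent $r$ until $s_r$, so that $\beta_r=p_r$ before that time. At $s_r$, steer it to $(\frac12,\frac12)$. From then on $b_{r-1}\ge c_r$, so $b_{r-1}$ plays no role. The ratio of the entries of $\min(\beta_r,c_r)$ lies between the ratios for $\beta_r$ and for $c_r$. Thus the entries of $\beta_r$ stay at least $\varepsilon$, and those of $b_r$ stay at least $\varepsilon/2$. Since $Z\le\frac23$, under a constant cap the number $\min_x\beta_r(x)/c_r(x)\ge3\varepsilon$ grows by a factor at least $\frac32$ per step until it reaches $1$. Therefore steering to $p$ gives $\beta_r=p$ within $R$ steps. In the active and inactive cases alike, $Z_{r,z_r-1}=\frac23$.

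Let $w$ be $b_r$ multiplied by the product of its divisors since $z_r$. Sending the value $q$ at a letter $x$ replaces $w(x)$ by $q\,(w(1)+w(2))$ and leaves the other entry unchanged. The final value of $w(1)+w(2)$ is $U_r$.

If the word is inactive, leave the cap unchanged. Then always $q=\frac12$, so $b_r$ stays balanced and $\min w$ never decreases. Hence $U_r\ge1-2\varepsilon$.

If the word is active, send $q=\frac12$ in the first run. If there are exactly two runs, send $\frac23$ in the second. If there are more, send $1-\varepsilon$ from the start of the second run through the first letter of the last run, and $\frac23$ afterwards. To do so, steer at each letter to the vector needed at the next, and steer to $(\frac12,\frac12)$ at the last letter. This is admissible, because $q\ge\frac12$ and $q$ never increases within a run.

Say the first letter is $1$. After the first run, $\frac12\le w(1)\le w(2)$ and $1-2\varepsilon\le w(2)\le1$. So $b_r$ is balanced and $w(1)+w(2)\ge\frac32-2\varepsilon$. Sending $\frac23$ into a balanced estimate keeps it balanced and has $D\ge1$. This settles words with one or two runs.

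With more runs, the second run makes $w(2)\ge\frac32-4\varepsilon$, and the next letter makes $w(1)\ge2-6\varepsilon$. Further values $1-\varepsilon$ preserve both bounds. Let $x$ be the letter of the last run and $y$ the other letter. Just before that run, $w(y)\ge(1-\varepsilon)w(x)$. So its first letter puts $w(x)$ in $[(1-\varepsilon)w(y),2w(y)]$, which makes $b_r$ balanced. Thus $U_r\ge\frac72-10\varepsilon$.

After the word, only the value $\frac12$ is sent, so $b_r$ stays balanced. This completes the induction.
\end{proof}

For uniform topics a word is nonempty with probability $\frac23$, and each run is followed by another with probability $\frac12$. So a word has one or two runs with probability $\frac12$, and at least three with probability $\frac16$. A word spans three gaps between non-idle times on average, and its activity depends on these and on the preceding gap. Hence it is nonempty and inactive with probability at most $12R/M$. Now
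\[
\log\tfrac23+\tfrac12\log\tfrac32+\tfrac16\log\tfrac72=\tfrac16\log\tfrac{28}{27}>0.006 .
\]
Therefore, if $12R/M\le10^{-3}$,
\begin{equation}\label{eq:drift}
\mathsf E\log\big[\tfrac23(1-3\varepsilon)u_r\big]>0.006+\log(1-3\varepsilon)-10^{-3}\log\tfrac72>0.004 .
\end{equation}

\paragraph{The network.}
Each cap entry $c_r(x)$ will be imposed by the estimate of a separate agent, called a relay. The \emph{target} for that estimate is the vector on $\{1,2\}$ whose entry at $x$ is $c_r(x)$ if $c_r(x)<\frac13$, and $\frac12$ otherwise.

To move an estimate from target $v$ to target $v'$ at a letter $x$, with $y$ the other letter, the relay must send $q=v'(x)v(y)/v'(y)$. In an admissible schedule $q<1$, since $v'(x)\le v'(y)$ for the relay of $x$ and $v(y)\le v'(y)$ for the relay of $y$. Only finitely many $q$ arise, including $\frac12$. Let $\mathcal R$ be the set of the ratios $(q/(1-q))^{\pm1}$. Put $\mathcal S=\{\rho/\rho':\rho,\rho'\in\mathcal R\}$ and $e^A=\max\mathcal S$.

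Fix a large $M\ge\max(10e^A,12000R)$, and set
\[
\lambda=10^{-3}/M,\qquad\kappa=\lambda/20,\qquad L=\lceil2/\kappa\rceil+4 .
\]
The integers $\ell$ and $n_0$ will be chosen later, in that order. The agents are as follows.
\begin{itemize}
\item There are a hub $H$ and $n_0$ lines of $\ell$ agents. A line agent listens to its predecessor, which for the first agent is $H$. The hub listens to the last agent of every line.
\item Each line agent listens to two \emph{relays} of its own. Each relay listens to a \emph{source} of its own.
\item An agent $P$ listens to $H$. The hub, the line agents and the relays all listen to $P$.
\item Agent $F_1$ listens to $P$, agent $F_r$ listens to $F_{r-1}$ for $2\le r\le L$, and every source listens to $F_L$.
\end{itemize}
This graph is strongly connected. The \emph{core} consists of $H$, $P$, the line agents and the relays.

Every agent except the sources observes a bit. It equals $1$ with probability $\frac12$ under $0,1,2$, and with probability $2^{-5M}/d$ under an idle hypothesis $d$.

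The sources, $P$ and the $F_r$ observe an independent signal in $\mathcal S$. A value $\rho\neq1$ has probability $\eta\rho/(1+\rho)$ under the letters and $\eta/(1+\rho)$ under the other hypotheses. The value $1$ takes the remaining mass. Since $\mathcal S$ is closed under inversion, every signal $\rho$ has likelihood ratio $\rho$. Agent $F_1$ has two extra signal values, with probabilities $(3\eta,\eta)$ under $1$, $(\eta,3\eta)$ under $2$, and $(2\eta,2\eta)$ otherwise.

The divergences $K_i(0,1)=K_i(0,2)$ are proportional to $\eta$. As $\kappa$ is small, we can choose $\eta$ for each agent so that they equal $5\kappa$ for the sources and $2\kappa$ for $P$ and the $F_r$. Assumption~\ref{as:id} holds, since $F_1$ distinguishes every pair.

For a source write $a_t=\alpha_t(1)/\alpha_t(0)=\alpha_t(2)/\alpha_t(0)$. The next lemma drives the network from the uniform prior to a suitable starting state.

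\begin{lemma}\label{lm:start}
For every large $T$ there is a finite history, of positive probability, after which the following hold.
\begin{enumerate}
\item For both letters $x$, the ratio $\alpha(x)/\alpha(0)$ is $\Theta(e^{-5\kappa T})$ at sources and $\Theta(e^{-2\kappa T})$ at $P$ and the $F_r$. The idle entries of all vectors, and of the local beliefs of non-sources, are at most $e^{-3T}$.
\item Core vectors are at least $\frac14$ on each letter and at most $e^{-T/2}$ on $0$. Also $b_P(x)=\frac12+o(1)$.
\item All vectors are at least $e^{-2T}$ on $0$. The vectors of $F_r$ are $\Omega(e^{-2\kappa T})$ on each letter. For $r\ge3$ their mass outside $0$ is $O(e^{-2\kappa T})$.
\item A source with ratio $a$ has $\beta(x)=(1+O(a))a$ and $b(x)\in[a,2a]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every finite history has positive probability. We take all bits equal to $1$, and all signals equal to $1$ unless stated otherwise.

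First let the topics cycle through the idle hypotheses for $n$ steps. The entries of a vector on $0,1,2$ stay equal and are at least $2^{-n}/M$. The same lower bound holds for every $D$ and $Z$. Idle local beliefs of non-sources are at most $2^{-(5M-1)n}$. Every idle entry of a vector is bounded by such a local belief, at most $2M$ steps old, divided by at most $2M+2$ normalizers. So all vectors tend to $(\frac13,\frac13,\frac13,0,\dots,0)$ as $n\to\infty$.

The rest of the history has a length depending only on $T$. By continuity we may compute it in the limit $n=\infty$, where idle topics change no estimate. We list entries on $0,1,2$, up to factors $1+o(1)$.

Under idle topics, use signals to move the ratios monotonically to $a=\Theta(e^{-5\kappa T})$ at sources, $\Theta(e^{-2\kappa T})$ at the $F_r$, and $\Theta(e^{T})$ at $P$. Then $\beta_P(0)=\Theta(e^{-T})$, and each source has belief $(1,a,a)/(1+2a)$.

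Next take the topic $0$ twice. The first step makes all core beliefs $(\Theta(e^{-T}),\frac12,\frac12)$, and the second does the same for the core estimates. Source estimates become $(\frac57,\frac17,\frac17)$. Under idle topics, lower the ratio of $P$ to $\Theta(e^{-2\kappa T})$. Since $P$ listens to $H$, this leaves $\beta_P(0)=O(e^{-(1-2\kappa)T})$.

Finally take the topics $1,2$. A source estimate becomes $(\frac56,\frac{7a}6,\frac16)$ and then $(1,\frac{7a}5,\frac{6a}5)$. A relay belief becomes $(O(e^{-T}),7a,1)$ and then $(O(e^{-T}/a),\frac7{13},\frac6{13})$. A relay estimate ends at $(O(e^{-T}),\frac13,\frac23)$. The other core vectors remain $\frac12$ on each letter.

The lower bounds in item 3 hold because $Z\le1$, and $D\ne1$ at only four times. The small entry on $0$ has reached the belief of $F_2$ but not its estimate, which satisfies $b_{F_2}(0)\ge\frac5{28}-o(1)$ throughout. This gives the upper bound for $r\ge3$, and shows that the source beliefs stay as stated.
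\end{proof}

Condition on this history, reset the clock to $0$, and put $\sigma_t=T+t$. Extend the topics to $t\le0$ by fictitious independent ones. Let $J_t$ be the least $n$ such that $\tau_{t-n+1},\dots,\tau_t$ include all hypotheses, and put
\[
\Gamma_t=\sup_{n\ge0}\,(J_{t-n}-n^{1/3}).
\]
The sequence $\Gamma_t$ is stationary, has exponential tails by a union bound, and satisfies $J_t\le\Gamma_t$ and $\Gamma_{t-1}\le\Gamma_t+1$. Let $\mathcal E$ be the event that, for all $t\ge0$:
\begin{itemize}
\item $\Gamma_t\le\sigma_t^{1/4}$, and idle local beliefs of non-sources are at most $e^{-\sigma_t}$;
\item $\alpha_t(x)/\alpha_t(0)$ lies in $[e^{-6\kappa\sigma_t},e^{-4\kappa\sigma_t}]$ at sources and in $[e^{-3\kappa\sigma_t},e^{-\kappa\sigma_t}]$ at $P$ and the $F_r$, for both letters $x$.
\end{itemize}
By the tail bound and the strong law, $\mathsf P(\mathcal E)\to1$ as $T\to\infty$.

We write $\lesssim$ and $\gtrsim$ for inequalities up to a factor $\exp(O(\sigma_t^{3/4}))$, with constants that may depend on the network but not on $T$ or $t$. A quantity is \emph{negligible} if its absolute value is $\lesssim e^{-\kappa\sigma_t}$. The sum over $t$ of a negligible quantity tends to $0$ as $T\to\infty$.

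\begin{lemma}\label{lm:regular}
There is a constant $C$, independent of $\ell$ and $n_0$, such that the following holds on $\mathcal E$ for large $T$. If $\beta_{H,s}(0)\le e^{-\lambda\sigma_s}$ for $0\le s<t$, then at all times $1\le s\le t$:
\begin{enumerate}
\item[(i)] Core vectors have negligible mass outside the letters, and $b_P\ge\frac13$ on each letter.
\item[(ii)] On the letters, the belief of a relay is proportional to the estimate of its source. Up to a negligible relative error, that estimate equals $a_{s'-1}$ at $x$, where $s'\in[1,s]$ is the last time with topic $x$, or its initial value if there is no such time.
\item[(iii)] The letter entries of core vectors, the divisors of core estimates, and the normalizers of $H$ and the line agents are at least $e^{-C\Gamma_s}$.
\end{enumerate}
\end{lemma}
\begin{proof}
An entry of $b_{j,t}$ is a recent entry of $\beta_j$, or an initial value, divided by at most $\sigma_t^{1/4}$ divisors. So a bound $\beta_j(h)\gtrsim e^{-\theta\sigma}$ passes to $b_j(h)$, provided $b_j(h)$ satisfies it at time $0$. The same is true of an upper bound if the divisors are at least $e^{-\sqrt\sigma}$. Lemma~\ref{lm:start} supplies all the initial bounds needed below. We also use the following consequence of \eqref{eq:est}:
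\begin{equation}\label{eq:prod}
b_{j,t}(0)\ge b_{j,t-1}(0)\,\beta_{j,t-1}(0).
\end{equation}

\emph{The agents $F_r$.} All local beliefs are at least $1/M$ on $0$, and $D\le2$. So every vector is at least $e^{-2\sigma_t}$ on $0$. For $r\ge3$, the odds $O_t=(1-\beta_{F_r,t}(0))/\beta_{F_r,t}(0)$ satisfy
\[
O_t\le3e^{-\kappa\sigma_t}\max\big(2,\ 1+O_{t-1},\ 1/b_{F_{r-1},t}(0)\big).
\]
Thus $b_{F_{r-1}}(0)\gtrsim e^{-\theta\sigma}$ with $\theta\ge0$ implies $O\lesssim e^{(\theta-\kappa)\sigma}$, and hence $b_{F_r}(0)\gtrsim e^{-\max(\theta-\kappa,0)\sigma}$. By the choice of $L$, the quantity $1-\beta_{F_L}(0)$ is negligible. By \eqref{eq:prod}, $b_{F_L}(0)\ge\frac12$. So $D_{F_L}\ge\frac12$, and $1-b_{F_L}(0)$ is negligible too.

We now use induction on $t$. By (iii) at earlier times, the letter entries of core vectors before $t$ are at least $2e^{-\sqrt\sigma}$. Hence the letter entries and divisors of core estimates through time $t$ are at least $e^{-\sqrt\sigma}$. It follows, successively in $r$, that the vectors of $F_r$ are $\gtrsim e^{-3\kappa\sigma}$ on each letter.

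\emph{Sources.} On $0,1,2$, a source has local belief $(1,a_s,a_s)/(M-2+2a_s)$, which is below $b_{F_L,s}$. Its previous public belief is, inductively, $(1,a_{s-1},a_{s-1})$ up to a negligible relative error. Since $a_s\le e^Aa_{s-1}$ and $M\ge10e^A$, the local belief attains the minimum in \eqref{eq:min} on $0,1,2$. The idle entries of the minimum are negligible because those of $b_{F_L}$ are. So the new belief has the same form. As for $F_L$, the estimate of the source has negligible mass outside $0$. Its divisors therefore differ negligibly from $1$, which gives the formula in (ii).

\emph{The core.} The hypothesis gives $b_H(0)\lesssim e^{-20\kappa\sigma}$. On the letters, the minimum at $P$ is attained by $\alpha_P$. The minimum at a relay is attained by the estimate of its source, which completes (ii).

Thus $\beta_P(1)=\beta_P(2)$ and $Z_P\gtrsim e^{-3\kappa\sigma}$, so $\beta_P(0),b_P(0)\lesssim e^{-17\kappa\sigma}$. Every other core agent listens to $P$ and has $Z\gtrsim e^{-6\kappa\sigma}$. Hence core beliefs, and then core estimates, have mass $\lesssim e^{-11\kappa\sigma}$ outside the letters. In particular, \eqref{eq:between} applies to $b_P$ up to negligible errors, so $b_P(x)=\frac12+o(1)$. This proves (i).

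\emph{Lower bounds.} When a letter $x$ is sent, a core estimate gets $b'(x)\ge\beta(x)/(1+\beta(x))$. At any other topic, (i) gives $b'(x)\ge\min(b(x),\beta(x))$ up to a negligible relative error. Let $m_s$ be the minimum of $0.1$ and all letter entries of core beliefs at times in $[\max(0,s-J_s),s-1]$. Then core estimates at time $s$ are at least $0.9\,m_s$ on each letter. The hub and the line agents have $Z\le0.7$, so their beliefs are at least $\frac54m_s$ on each letter. By (ii), relay beliefs are at least $0.1\,e^{-AJ_s}$ on each letter.

Iterate the bound $\frac54m_s$ backwards from $t$. Stop on reaching the constant $0.1$, time $0$, the agent $P$ or a relay. If we stop at time $t-n$, each backward step had length at most $\Gamma_t+n^{1/3}$. So every letter entry of a core belief at time $t$ is at least
\[
0.1\,\inf_{n\ge0}\ (5/4)^{n/(\Gamma_t+n^{1/3})}\,e^{-A(\Gamma_t+n^{1/3})} .
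\]
The terms with $n\le\Gamma_t^3$ are at least $e^{-2A\Gamma_t}$. The others are at least $(5/4)^{n^{2/3}/2}e^{-2An^{1/3}}$, which is bounded below by a positive constant. This proves (iii) for beliefs, and hence for estimates. Each $D$ and $Z$ in (iii) is at least the smallest letter entry among the inputs to its update. Enlarging $C$ completes the proof.
\end{proof}

We can now close the loop through the hub.

\begin{proof}[Proof of Theorem~\ref{th:fail}]
Put $X_t=-\log\beta_{H,t}(0)$, $g=\ell^{1/10}$ and $B=M\ell+\lceil\ell^{2/3}\rceil$. Block $k$ is the interval $(kB,(k+1)B]$, and its \emph{window} is $[kB-\ell^2,(k+1)B]$. Let $z_0<z_1<\cdots$ be the times of topic $0$ after $kB$. Call the topics \emph{favorable} for block $k$ if $\Gamma_t\le g$ throughout the window and
\[
0\le(k+1)B-z_{\ell+1}\le2\ell^{2/3},\qquad
\sum_{\sqrt\ell<r\le\ell}\log\big[\tfrac23(1-3\varepsilon)u_r\big]\ge0.004\,\ell .
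\]
The $u_r$ are identically distributed and $1$-dependent. By \eqref{eq:drift}, Chebyshev's inequality and the tail bound for $\Gamma_t$, the topics are favorable with probability tending to $1$ as $\ell\to\infty$.

\emph{Prescribed signals.} For favorable topics, take the schedule of Lemma~\ref{lm:ideal} with $t_0=kB-\ell$. Let the letters of the window before $z_{\ell+1}$ be $x_1,x_2,\dots$, at times $t_1<t_2<\cdots$. For each relay of a line, the schedule specifies the value $q_n$ to be sent at $t_n$, with $q_n=\frac12$ up to time $t_0$. Consider the vector on $\{1,2\}$ with entry $q_{n+1}$ at $x_{n+1}$. Let $\rho_n\in\mathcal R$ be its entry at $x_n$ divided by its other entry.

For each letter except the first and the last, prescribe for the relay's source, at time $t_n-1$, the signal $\rho_n$ if $x_n\ne x_{n-1}$ and the signal $\rho_n/\rho_{n-1}$ if $x_n=x_{n-1}$. Prescribe the signal $1$ at all other times of the window. Whenever Lemma~\ref{lm:regular}(ii) applies, these signals make the relay send $q_n$ at $t_n$, up to a negligible error, once both letters have appeared.

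Call block $k$ \emph{good} if $kB>\ell^2$, the topics are favorable, and all $2\ell$ sources of some line observe their prescribed signals. Given the topics, the lines do so independently, each with probability bounded below in terms of $\ell$. Choose $n_0=n_0(\ell)$ so that some line does so with probability at least $1-1/\ell$. A block with $kB>\ell^2$ then fails to be good with a probability $\phi_\ell\to0$.

\emph{Change of $X$ over a block.} Suppose that Lemma~\ref{lm:regular} applies to the end of a good block, and consider the successful line. Restrict its vectors, the estimates of its relays and $b_H$ to the letters, and normalize them. By (i), their updates are the ideal ones up to negligible errors in log-odds. The true $D$ and $Z$ are at least the ideal ones computed from these vectors, up to negligible relative errors.

Before $t_0$, each relay sends $\frac12$ at $\Omega(\ell^2/g)$ letters. By \eqref{eq:between}, for large $\ell$ and then large $T$, its estimate at $t_0$ is within $\exp(-\ell^{3/2})$ of $(\frac12,\frac12)$. Compare the line with the ideal line that has the same state at $t_0$ and the same input from $H$. The hypotheses of Lemma~\ref{lm:ideal} hold by (iii).

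Both the estimate update and the belief update are $2$-Lipschitz in the supremum norm of the log-odds. So the errors grow by at most a factor $4^{B+\ell}=e^{O(\ell)}$ before the block ends. Therefore the true line satisfies
\[
\sum_{\sqrt\ell<r\le\ell}\log(Z_{r,z_r-1}U_r)\ge0.004\,\ell-1 .
\]
Give the hub the indices $0$ and $\ell+1$ in this line. By \eqref{eq:est} and \eqref{eq:min}, for $0\le r\le\ell$,
\[
\beta_{r+1,z_{r+1}-1}(0)\le\frac{b_{r,z_{r+1}-1}(0)}{Z_{r+1,z_{r+1}-1}}=\frac{\beta_{r,z_r-1}(0)}{U_r\,Z_{r+1,z_{r+1}-1}} .
\]
Multiply these inequalities. Before $z_0$, and from $z_{\ell+1}$ on, use
\begin{equation}\label{eq:wait}
X_t\ge X_{t-1}+\log Z_{H,t}\ge X_{t-1}-C\Gamma_t .
\end{equation}
There are $O(\ell^{2/3})$ factors $D$ and $Z$ not covered by the sum above. Each is at least $e^{-Cg}$, so together they cost $o(\ell)$. Hence $X$ increases by at least $0.003\,\ell$ over a good block. In any other block we use \eqref{eq:wait} alone.

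\emph{Summing over blocks.} Let $Y_k=C\sum_{t\in\text{block }k}\Gamma_t$. Put $\xi_k=0.003\,\ell$ if block $k$ is good, and $\xi_k=-Y_k$ otherwise. After finitely many terms, $(\xi_k)$ is a stationary function of an i.i.d.\ sequence, so it is ergodic. By the Cauchy--Schwarz inequality, we can fix $\ell$ so large that
\[
\mathsf E\xi_k\ge0.003\,\ell(1-\phi_\ell)-CB\sqrt{\phi_\ell\,\mathsf E\Gamma_0^2}>\lambda B .
\]
This fixes the network. By the ergodic theorem,
\[
W=\inf_{k\ge0}\Big(\sum_{j<k}\xi_j-Y_k-\lambda(k+1)B\Big)
\]
is finite almost surely, and its law does not depend on $T$. So for large $T$ the event $\mathcal E\cap\{W\ge-T/4\}$ has positive probability.

On this event we show by induction that $X_t\ge\lambda\sigma_t$ for all $t$. We have $X_0\ge T/2$. If the claim holds before a time $t$ in block $k$, then Lemma~\ref{lm:regular} applies through $t$, and
\[
X_t\ge\tfrac T2+\sum_{j<k}\xi_j-Y_k\ge\tfrac T4+\lambda t\ge\lambda\sigma_t .
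\]
Since the history of Lemma~\ref{lm:start} has positive probability, the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{th:dich}}

Let $\mu_t$ be the minimum of $\nu$ and the entries on $h^*$ of all public beliefs and estimates at time $t$. At time $t$ we have $D\ge\mu_{t-1}$, $Z\ge\mu_{t-1}/2$ and $\mu_t\ge\mu_{t-1}/2$. A \emph{sweep} is a string of $MN$ common topics that lists $\mathcal H$ in a fixed order $N$ times.

\begin{lemma}\label{lm:sweep}
Suppose that $(s+1,t]$ contains a sweep and that $\mu\ge m$ on $[s,t-1]$. Then every public belief or estimate $v$ at time $t$ satisfies $v(h)\le(2/m^2)^{t-s}\min_j\alpha_{j,s+1}(h)$ for all $h$.
\end{lemma}
\begin{proof}
Fix $j$ and $h$. We have $\beta_{j,s+1}(h)\le(2/m)\alpha_{j,s+1}(h)$. In each later step an agent keeps its bound up to a factor $2/m^2$. When $h$ is the topic, its listeners inherit the bound up to the same factor. So after $N-1$ occurrences of $h$ the bound holds for all beliefs. After one more it holds for all estimates, which then keep it in the same way.
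\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dich}]
Given the past, the next $MN$ topics form a sweep with probability at least $\pi^{MN}$. By the Borel--Cantelli lemma there is a constant $C_1$ such that, almost surely, $(t-C_1\log t,t]$ contains a sweep for all large $t$. Fix a sample path with this property and those of Lemma~\ref{lm:local}. Put $K_0=\min_{h\ne h^*}K(h)$.

Suppose that $\liminf_t-\frac1t\log\mu_t\ge c$. On $h^*$, every estimate is at least $t^{-O(1)}$ times some public belief from the last $O(\log t)$ steps. Hence (b) holds.

Suppose instead that this lower limit is less than $c$. Sweeps are $O(\log t)$ apart, and $\mu$ at most halves in a step. So there are arbitrarily large $s$ such that $(s+1,u]$ is a sweep, where $u=s+1+MN$, and $\mu\ge e^{-cs}$ on $[s,u]$. By Lemma~\ref{lm:sweep} and the choice of $c$, all entries on false hypotheses at time $u$ are at most $e^{-K_0u/3}$, once $s$ is large.

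Let $m=\min(\nu,\frac12)$. We claim that $\mu_t\ge m$ for all $t\ge u$, if such a $u$ is taken large enough. This holds at $u$. Assume it on $[u,t-1]$. If $t-u\le C_1\log t+2$, the false entries at time $t$ are at most $(2/m^2)^{t-u}e^{-K_0u/3}$. Otherwise Lemma~\ref{lm:sweep}, equation \eqref{eq:local} and the bounded increments of $\Lambda$ give
\begin{equation}\label{eq:upper}
v(h)\le t^{O(1)}\exp\big(-\max_j\Lambda_{j,t}(h)\big),
\end{equation}
with constants independent of $u$. In both cases the total false mass is below $\frac12$, which proves the claim. Thus \eqref{eq:upper} holds for all large $t$.

For the reverse bound, let $e_t$ be the largest total false mass of a public belief or estimate at time $t$. By \eqref{eq:upper}, $\sum_te_t<\infty$. Every divisor at time $t$ is at most $1+e_{t-1}$, and $Z\le1$. By induction,
\[
\beta_{i,t}(h)\ge\prod_{s\ge0}(1+e_s)^{-1}\cdot\min_{j,\ s\le t}\alpha_{j,s}(h).
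\]
Together with \eqref{eq:local} and Lemma~\ref{lm:local}, this gives \eqref{eq:exact}. Clearly (a) excludes (b).
\end{proof}

\subsection{Memory-efficient learning}

The failure in Theorem~\ref{th:fail} comes from renormalizing the estimates. We therefore remove the estimates and let each agent keep one extra vector $\gamma_{i,t}$, initially uniform:
\begin{equation}\label{eq:fix}
\gamma_{i,t}(h)=\min\Big(\gamma_{i,t-1}(h),\ \alpha_{i,t}(h),\ \big(\beta_{j,t-1}(h)\big)_{j\in N_i:\ \tau^j_t=h}\Big),\qquad
\beta_{i,t}=\frac{\gamma_{i,t}}{\sum_h\gamma_{i,t}(h)} .
\end{equation}
The messages are the same as before, and an agent stores $2M$ numbers whatever its degree. The idea of keeping the lowest value heard so far is from \cite{Mitra21b}. The invariance argument that opens the proof is from \cite{Mitra21a}.

Say that $(j,s)$ \emph{reaches} $(i,t)$ for $h$ if there are agents $j=j_0,\dots,j_k=i$ and times $s<t_1<\dots<t_k\le t$ such that $j_r$ listens to $j_{r-1}$, and $j_{r-1}$ has topic $h$ at time $t_r$. For $k=0$ this means $j=i$ and $s\le t$. Let $\Lambda^*_{i,t}(h)$ be the maximum of $\Lambda_{j,s}(h)$ over all such pairs $(j,s)$.

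\begin{theorem}\label{th:fix}
Let Assumption~\ref{as:id} hold, and let the agents use \eqref{eq:fix}.
\begin{enumerate}
\item[(a)] For every choice of topics, even an adversarial one, and for all $i,t,h$,
\[
\big|-\log\beta_{i,t}(h)-\Lambda^*_{i,t}(h)\big|\le N\log(1/\nu).
\]
Almost surely, true learning happens if and only if, for every $i$ and false $h$, there are pairs $(j,s)$ with $K_j(h^*,h)>0$ and $s$ arbitrarily large that reach some $(i,t)$ for $h$.
\item[(b)] Suppose that at every time each agent chooses each false hypothesis with conditional probability at least $\pi>0$ given the past. Then \eqref{eq:exact} holds almost surely for every $i$ and false $h$.

Moreover, let $d$ be the distance from $j$ to $i$, let $\delta\in(0,1)$, and put $\Delta=\lceil(2d+8\log(1/\delta))/\pi\rceil$. For each $t\ge\Delta$ and false $h$, with probability at least $1-2\delta$,
\[
-\log\beta_{i,t}(h)\ge\Lambda_{j,t-\Delta}(h)-(d+1)\log(MN/\delta).
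\]
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\sum_h\gamma_{i,t}(h)\le1$, we have $\beta_{i,t}\ge\gamma_{i,t}$. By induction $\gamma_{i,t}(h^*)\ge\nu$, and so $\beta_{i,t}\le\gamma_{i,t}/\nu$. The entries of $\gamma_i$ never increase. Hence, if $(j,s)$ reaches $(i,t)$ along $k$ edges,
\begin{equation}\label{eq:path}
\beta_{i,t}(h)\le\nu^{-(k+1)}\alpha_{j,s}(h)\le\nu^{-(k+1)}e^{-\Lambda_{j,s}(h)} .
\end{equation}
After removing loops we may take $k\le N-1$. Conversely, tracing the minimum in \eqref{eq:fix} backwards gives a pair $(j,s)$ that reaches $(i,t)$ and satisfies $\beta_{i,t}(h)\ge\alpha_{j,s}(h)\ge\nu e^{-\Lambda_{j,s}(h)}$. This proves the inequality in (a). The criterion follows because $\Lambda_{j,s}(h)$ tends to infinity if $K_j(h^*,h)>0$, and is identically zero otherwise.

For (b), move a token along a shortest path from $j$ to $i$, starting at time $t-\Delta$. It advances whenever its holder chooses $h$, which has conditional probability at least $\pi$. By the Chernoff bound, it fails to arrive by time $t$ with probability at most $e^{-\pi\Delta/8}\le\delta$. Now \eqref{eq:path} and Lemma~\ref{lm:local} give the finite-time bound.

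Taking $\delta=t^{-2}$ in the token estimate shows that, almost surely for all large $t$, a pair $(j,t-O(\log t))$ reaches $(i,t)$ for every $j$. Bounded increments and Lemma~\ref{lm:local} then give $\Lambda^*_{i,t}(h)=\max_j\Lambda_{j,t}(h)+O(\log t)$. Part (a) yields \eqref{eq:exact}.
\end{proof}

In part (b) the true hypothesis need never be shared. Combining \eqref{eq:exact} with the central limit theorem also identifies the fluctuations.

\begin{corollary}
In the setting of Theorem~\ref{th:fix}(b), for every $i$ and false $h$, the variable $(-\log\beta_{i,t}(h)-tK(h))/\sqrt t$ converges in distribution to $\max\{\zeta_j:K_j(h^*,h)=K(h)\}$. Here the $\zeta_j$ are independent centered Gaussians with variances $\operatorname{Var}\Lambda_{j,1}(h)$.
\end{corollary}

\section{Conclusion}

We showed that the min-rule with stored, renormalized estimates can reject the truth exponentially fast, even with uniformly random topics. Whenever either rule of \cite{Rao24} avoids this kind of failure, its log-beliefs follow the best local log-likelihood ratio up to $O(\log t)$. A running minimum achieves this almost surely, with the same messages and no per-neighbor memory.

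Our counterexample is directed and very large, and its failure probability may be tiny, so it does not conflict with the simulations in \cite{Rao24}. We have not decided whether alternative (b) of Theorem~\ref{th:dich} can occur on undirected networks. We have also not decided it for own-belief estimates, whose convergence proof in \cite{Rao24} relies on the same lemma.

\end{document}
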